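# Structure of Large Core-Periphery Communities: Limit Shape and Sharp Budget Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Marbach model a community as a game between one core agent and $K$ periphery agents with evenly spaced interests, and describe its equilibrium for sufficiently large rate budgets. We study the same game, for a continuous, strictly decreasing, concave interest function, when the budgets need not be large. Suppose that $K\to\infty$, that the core's budget is proportional to $K$, and that the periphery budget has a limit above the level needed to make any link worthwhile. We prove that all equilibria in which content passes through the core have the same limit shape, up to translation. We derive asymptotically sharp budget thresholds for the core to be linked to everybody in both directions. For fixed $K\ge4$ and large budgets, we also correct two statements of Su and Marbach, on uniqueness and on the ordering of the following rates.

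## 1 Introduction

Many online communities are organized around a few core agents, who collect content from the remaining periphery agents and pass it on [2]. Su and Marbach [1] explain this pattern by a game in which every agent divides a rate budget among its sources of content. They state that the game has a unique Nash equilibrium. They further state that, above some unspecified budgets, the core and every periphery agent follow each other, with both rates highest at the center of the community.

This leaves open how large the budgets must be, and what happens below that level. In this paper we answer both questions for large communities, under the assumptions of [1] as stated in Sections 3 and 5.

Our main result, Proposition 2, covers every core budget proportional to the number $K$ of periphery agents. Provided that periphery agents can afford a link, the followers of the core and the agents that it follows form, in the limit, two concentric intervals. The two widths and the core's rates are the same in all equilibria in which content passes through the core. Proposition 3 deduces the sharp thresholds, and Proposition 4 determines the links between periphery agents when their budget is unbounded and $O(K)$.

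Two statements of [1] turn out to need correction, and we correct them for every $K\ge4$ and large budgets. Uniqueness holds only after equilibria with an unused core are excluded (Proposition 1). The rates at which agents follow the core are ordered in the direction opposite to the stated one, provided that outside content is not too attractive (Proposition 5). All proofs are in the appendices.

## 2 Related Work

Stars appear as stable networks in the formation games of Jackson and Wolinsky [3], Bala and Goyal [4], and Hojman and Szeidl [5]. Galeotti and Goyal [6] obtain a core from information acquisition. Recently, Arieli et al. [7] proved that every equilibrium is a core-periphery network when agents maximize a walk-based centrality. These models have neither topics nor following rates.

Hegde et al. [8] allow heterogeneous interests, and Jiang et al. [9] study delays under attention budgets on a given graph. Marbach [10, 11] constructs exact and approximate equilibria whose communities are intervals of a topic space, in a model without a core agent.

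The closest work is [1], and we know of no later sharpening of its results. From it we take the model, the observation that it is a potential game in the sense of [12], and the concavity of the potential for a fixed set of links. The uniqueness proof in [1] treats a set of the form $\{0\}\cup[\mu_0,M]$ as convex. It therefore does not compare equilibria with different links, which is the main difficulty here.

Three further ideas have precedents. Describing an allocation by a price and an entry threshold is standard for knapsack problems with sigmoid utilities [13]. Reducing a localized solution to one equation for its width is familiar from neural fields [14]. The induction in Lemma 3 is in the spirit of contagion arguments [15].

In summary, earlier work on this game concerns the fully linked community. Our goal is to determine when it forms and what replaces it otherwise.

## 3 Core-Periphery Community

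We use the model of [1]. Units are chosen so that the topic space is $[0,1]$, and so that the delay sensitivity $\alpha$ and the production rate $r_p$ of [1] equal $1$.

**Agents.** There is one core agent, and there are periphery agents $1,\dots,K$ with main interests $y_i=(i-1)/(K-1)$.

**Interests.** An item produced by $j$ interests $i$ with probability $p_{ij}=f(|y_i-y_j|)$. The function $f:[0,1]\to[0,1]$ is continuous, strictly decreasing and concave. (In [1] its domain is $[0,\infty)$, which would force it to be constant. We use only the distances that occur.) We write
$$f_d=f\Big(\frac d{K-1}\Big),\qquad s(y)=\int_0^1 f(|y-z|)\,dz .$$

## 4 Utility of Periphery Agents

The core follows agent $j$ at rate $x_j\ge0$. Agent $i$ follows the core at rate $u_i\ge 0$, agent $j\ne i$ at rate $v_{ij}\ge0$, and outside platforms at rate $\lambda_i\ge0$. Let
$$T=\{j:x_j>0\},\qquad F=\{i:u_i>0\}.$$
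We call the members of $F$ *followers*.

Following at rate $x$ discounts content by $g(x)=e^{-1/x}$, with $g(\infty)=1$. Reading an item costs $c\in(0,1)$.

**Utility from the core.** Agent $i$ receives
$$U_i=\mathbf 1_{u_i>0}\sum_{j\in T\setminus\{i\}}\big[p_{ij}g(x_j)g(u_i)-c\big].$$

**Total utility.** Outside content is produced at rate $\rho>0$ and is of interest with probability $B_0$. The total utility of agent $i$ is
$$U_i+\sum_{j\ne i}\mathbf 1_{v_{ij}>0}\big[p_{ij}g(v_{ij})-c\big]+\mathbf 1_{\lambda_i>0}\,\rho\big[B_0g(\lambda_i)-c\big].\tag{1}$$

## 5 Agents' Decisions and Interactions

### 5.1 Decision Problems and Nash Equilibrium

The core maximizes $\sum_iU_i$ subject to $\sum_jx_j\le M_c$. Agent $i$ maximizes (1) subject to $u_i+\lambda_i+\sum_jv_{ij}\le M_p$. An *equilibrium* is an allocation from which no agent can profitably deviate alone.

**Definition 1.** An allocation is *active* if $u_i>0$ and $x_j>0$ for some $i\ne j$. It is *complete* if $F=T=\{1,\dots,K\}$.

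An inactive equilibrium always exists: take $x=u=0$ and let every periphery agent optimize over its other sources. Uniqueness can therefore be expected only among active equilibria.

### 5.2 Existence of a Unique Active Equilibrium

The two assumptions of [1] are in force throughout.

**Assumption 1.** $\sum_{j\ne i}(p_{ij}-c)>0$ for every $i$.

**Assumption 2.** $c>e^{-1}$.

Assumption 1 is equivalent to $\sum_{d=1}^{K-1}(f_d-c)>0$. It implies $c<s(0)\le f(1/2)$. Conversely, $c<s(0)$ implies it for all large $K$. In all limits, $f,c,\rho,B_0$ are fixed.

**Proposition 1.** *Let $K\ge4$. If $M_c$ and $M_p$ are sufficiently large, there is exactly one active equilibrium. It is complete, $v_{ij}>0$ if and only if $p_{ij}>c$, and $\lambda_i>0$ if and only if $B_0>c$.*

The bound on $K$ is needed. For $K=3$, $f_1=0.9$, $f_2=0.4$ and $c=0.5$, both $(F,T)=(\{2\},\{1,3\})$ and $(F,T)=(\{1,3\},\{2\})$ occur in equilibrium for all large budgets.

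## 6 Structural Properties of Core-Periphery Communities

### 6.1 Shape of a Large Community

We first describe the rate given to a source with quality $\sigma$ and reading cost $\gamma$ when a unit of rate has price $\nu>0$. The function $h(x)=(1-1/x)g(x)$ increases from $0$ to $1$ on $[1,\infty)$. Let $x_0>1$ solve $\nu x_0(x_0-1)=\gamma$, and put
$$\tau_\gamma(\nu)=\min_{x>0}\frac{\gamma+\nu x}{g(x)}=\frac{\gamma}{h(x_0)}=\frac{\nu}{g'(x_0)} .$$
For $\sigma<\tau_\gamma(\nu)$ let $X_\gamma(\sigma,\nu)=0$. Otherwise let $X_\gamma(\sigma,\nu)$ be the solution $x\ge x_0$ of $\sigma g'(x)=\nu$.

If the followers fill an interval $[-r,r]$, then topic $z$ has average quality
$$\sigma_r(z)=\frac1{2r}\int_{-r}^r f(|y-z|)\,dy .$$
Fix $m>0$ and $\gamma<f(0)$, and let $R=\{r\in(0,\frac12]:\sigma_r(0)>\gamma\}$. For $r\in R$ there is a unique price $\nu$ with
$$\int_{-r}^rX_\gamma(\sigma_r(z),\nu)\,dz=m.\tag{2}$$
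Denote the integrand by $\xi_r(z)$ and its support by $[-t_r,t_r]$. The surplus of the outermost follower is measured by
$$E(r)=\int_{-t_r}^{t_r}\big[f(r-z)g(\xi_r(z))-\gamma\big]dz .$$

If $f(0)g(M_p)\le c$, no equilibrium is active. Our main result treats budgets that stay above this level.

**Proposition 2.** *Let $K\to\infty$, $M_c/K\to m\in(0,\infty)$ and $M_p\to M\in(0,\infty]$. Suppose that $\gamma=c/g(M)<f(0)$.*

*a) $E$ has at most one zero. Let $r$ be this zero, or $r=\frac12$ if there is none, and put $t=t_r$ and $\xi=\xi_r$. Then $t<r$ unless $t=r=\frac12$. If $\gamma\ge f(\frac12)$, then $r<\frac12$.*

*b) Active equilibria exist for all large $K$. For every sequence of them there are centers $z_K\in[r,1-r]$ such that, for each $\varepsilon>0$ and all large $K$:*

- *$u_i>0$ if $|y_i-z_K|\le r-\varepsilon$, and $u_i=0$ if $|y_i-z_K|\ge r+\varepsilon$;*
- *$|x_j-\xi(y_j-z_K)|\le\varepsilon$ if $|y_j-z_K|\le t-\varepsilon$, and $x_j=0$ if $|y_j-z_K|\ge t+\varepsilon$.*

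*c) If $M<\infty$, every point of $(r,1-r)$ is the limit of $z_K$ for some sequence of active equilibria.*

Proposition 2 leaves three types of community. If $r<\frac12$, the core serves a niche, and for bounded $M_p$ this niche can lie anywhere. If $t<r=\frac12$, almost everybody follows the core, but it collects only central content. If $t=\frac12$, almost everybody is linked to it in both directions. In each case the core's limiting rate decreases strictly, on its support, with the distance from $z_K$.

### 6.2 Condition for Complete Communities to Emerge

Define
$$m_p=\frac1{\ln(s(0)/c)}.$$
For $M\in(m_p,\infty]$, define $x_*>1$, $\xi_*(y)\ge x_*$ and $m_c(M)$ by
$$h(x_*)=\frac{c}{g(M)s(0)},\qquad s(y)g'(\xi_*(y))=s(0)g'(x_*),\qquad m_c(M)=\int_0^1\xi_*(y)\,dy .$$

**Proposition 3.** *If $M_p\le m_p$, no equilibrium is complete. For every $\varepsilon>0$ there is $K_0$ such that the following holds for all $K\ge K_0$ and all $M_p\ge m_p+\varepsilon$.*

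*a) If $M_c\le(1-\varepsilon)m_c(M_p)K$, no equilibrium is complete.*

*b) If $M_c\ge(1+\varepsilon)m_c(M_p)K$, active equilibria exist and all of them are complete.*

*c) If, in case b), also $M_p^2\le c(K-1)/\max(1,\rho)$, then the active equilibrium is unique and is a star: $u_i=M_p$ for all $i$.*

This replaces the unspecified constants of [1, Proposition 2] by their sharp asymptotic values. The core needs a budget linear in $K$, while a periphery agent needs only a constant one. To first order, the budget at which a complete equilibrium becomes possible is also the budget at which all incomplete active equilibria disappear.

### 6.3 Connectivity between Periphery Agents

For $\beta\ge0$, let $\nu_\beta(y)$ be the least $\nu>0$ with $\int_0^1X_c(f(|y-z|),\nu)\,dz\le\beta$. In particular, $\nu_0=c/(v_0(v_0-1))$ for every $y$, where $h(v_0)=c/f(0)$.

**Proposition 4.** *In Proposition 2b), suppose that $M_p\to\infty$, $M_p/K\to\beta\in[0,\infty)$ and $z_K\to z_0$. Let $i=i(K)$ be a follower with $y_i\to y$, and put $S=\int_{-t}^tf(|y-z_0-z|)g(\xi(z))\,dz$. Then*
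$$u_i=(1+o(1))\min\Big\{M_p,\sqrt{KS/\nu_\beta(y)}\Big\}.$$
*For each $\varepsilon>0$ and large $K$, agent $i$ follows every $j\neq i$ with $p_{ij}\ge\tau_c(\nu_\beta(y))+\varepsilon$, and no $j$ with $p_{ij}\le\tau_c(\nu_\beta(y))-\varepsilon$. If $\beta=0$, the number of periphery agents that it follows is*
$$\frac1{v_0}\Big(M_p-\sqrt{KS/\nu_0}\Big)_++o(M_p),$$
*and this number is zero for large $K$ if $M_p\le(1-\varepsilon)\sqrt{KS/\nu_0}$.*

This computes, in the limit, the threshold of [1, Proposition 3]. It also shows that followers begin to link to their neighbors at budgets of order $\sqrt K$.

### 6.4 Following Rates

We return to fixed $K$. Put $s_i=\sum_{j\ne i}p_{ij}$ and $q_i=\sum_{j\ne i,\,p_{ij}>c}\sqrt{p_{ij}}$. Let $b=\sqrt{\rho B_0}$ if $B_0>c$, and $b=0$ otherwise.

**Proposition 5.** *Let $K\ge4$ and $M_c,M_p\to\infty$. In the active equilibrium,*
$$\frac{x_i}{M_c}\to\frac{\sqrt{s_i}}{\sum_j\sqrt{s_j}},\qquad \frac{u_i}{M_p}\to\frac{\sqrt{s_i}}{\sqrt{s_i}+q_i+b}.$$
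*For all large budgets, $x_i$ is strictly decreasing in $|y_i-\frac12|$. If*
$$b\le\frac{K-2}{32}\big(f_1-f(\tfrac12)\big)^2,\tag{3}$$
*then, for all large budgets, $u_i$ is strictly increasing in $|y_i-\frac12|$.*

Condition (3) holds for every $K\ge4$ if $B_0\le c$, and for all large $K$ otherwise. The ordering in [1, Proposition 4] is thus correct for the core's rates, but under (3) it is exactly reversed for the periphery's rates. Central agents value the core more, but their direct sources are also better, and the second effect dominates.

## 7 Conclusions

For the single-core model of [1], under the hypotheses stated above, we obtained the following.

a) **Shape.** In a large community with a linear core budget, the active equilibria have one limit shape up to translation (Proposition 2).

b) **Connectivity.** The sharp thresholds for completeness are $m_p$ and $m_c(M_p)K$. Followers link to their neighbors from budgets of order $\sqrt K$ onward (Propositions 3 and 4).

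c) **Interaction rates.** For $K\ge4$ and large budgets, the core's rates rank agents by centrality. Under (3), their rates to the core give the opposite ranking (Proposition 5).

We have not determined the shape of incomplete communities when $M_c/K$ tends to $0$ or $\infty$, nor treated the boundary case $\gamma=f(0)$.

## References

1. J. Su, P. Marbach. Structure of core-periphery communities. arXiv:2207.06964, 2022.
2. J. Yang, M. Zhang, K. N. Shen, X. Ju, X. Guo. Structural correlation between communities and core-periphery structures in social networks: Evidence from Twitter data. *Expert Syst. Appl.* 111, 2018.
3. M. O. Jackson, A. Wolinsky. A strategic model of social and economic networks. *J. Econ. Theory* 71, 1996.
4. V. Bala, S. Goyal. A noncooperative model of network formation. *Econometrica* 68, 2000.
5. D. Hojman, A. Szeidl. Core and periphery in networks. *J. Econ. Theory* 139, 2008.
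6. A. Galeotti, S. Goyal. The law of the few. *Amer. Econ. Rev.* 100, 2010.
7. I. Arieli, J. Correia-da-Silva, W. Hann-Caruthers, A. Rubinchik. Strategic centrality and the emergence of core-periphery networks. arXiv:2609.02357, 2026.
8. N. Hegde, L. Massoulié, L. Viennot. Self-organizing flows in social networks. *SIROCCO*, 2013.
9. B. Jiang, N. Hegde, L. Massoulié, D. Towsley. How to optimally allocate your budget of attention in social networks. *INFOCOM*, 2013.
10. P. Marbach. Modeling and analysis of information communities. arXiv:1511.08904, 2015.
11. P. Marbach. Community structures in information networks for a discrete agent population. arXiv:2004.05708, 2020.
12. D. Monderer, L. S. Shapley. Potential games. *Games Econ. Behav.* 14, 1996.
13. V. Srivastava, F. Bullo. Knapsack problems with sigmoid utilities: Approximation algorithms via hybrid optimization. *European J. Oper. Res.* 236, 2014.
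14. S. Amari. Dynamics of pattern formation in lateral-inhibition type neural fields. *Biol. Cybern.* 27, 1977.
15. S. Morris. Contagion. *Rev. Econ. Stud.* 67, 2000.

## A PROOF OF PROPOSITION 1

We first describe best responses, then the potential, and then the possible sets of links.

Every agent maximizes a sum $\sum_k\mathbf 1_{z_k>0}[A_kg(z_k)-C_k]$ over its *sources* $k$, subject to $\sum_kz_k\le\bar M$. For the core, source $j$ has value and cost
$$A_j=\sum_{i\in F\setminus\{j\}}p_{ij}g(u_i),\qquad C_j=cn_j,\qquad n_j=|F\setminus\{j\}|.$$
For agent $i$, the core is a source with value $S_i=\sum_{j\in T\setminus\{i\}}p_{ij}g(x_j)$ and cost $c|T\setminus\{i\}|$. Its other sources have value and cost $(p_{ij},c)$ or $(\rho B_0,\rho c)$. Each source is either *null*, meaning $A_k=C_k=0$, or satisfies $C_k>0$ and $A_k\le C_k/c$.

**Lemma 1.** *Suppose that an optimal allocation uses a non-null source. Then it exhausts the budget and uses no null source. There is a price $\nu>0$ such that every used source has $z_k>1$ and*
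$$A_kg(z_k)=\nu z_k^2\ge C_k,\tag{4}$$
$$A_kg(z_k)-C_k\ge\nu z_k(1-z_k/\bar M),\tag{5}$$
*while every unused source satisfies*
$$A_kg(x)-C_k\le\frac{\nu x\bar M}{\bar M-x}\qquad(0<x<\bar M).\tag{6}$$

*Proof.* A used source has nonnegative payoff, since it could be dropped. If it is non-null, then $A_k>0$ and $g(z_k)\ge c>e^{-1}$, so $z_k>1$. Its payoff strictly increases with its rate, so no budget is idle or spent on null sources. The first-order conditions $A_kg'(z_k)=\nu$ give (4).

By $e^a\ge1+a$ and (4), multiplying a used rate $z_l$ by $\theta>0$ changes its payoff by at least $\nu z_l(1-1/\theta)$. For (5), which is clear if $z_k=\bar M$, drop $k$ and multiply the other rates by $\bar M/(\bar M-z_k)$. For (6), multiply all rates by $1-x/\bar M$ and give rate $x$ to $k$. ∎

Write $\nu_c$ and $\nu_i$ for the prices of the core and of agent $i$. Put $n=|F|$ and $\bar\nu=\max(1,\rho)$. By (4), $\nu_i\le\bar\nu$ whenever $i$ uses a source other than the core. In an active equilibrium, $n_j\ge\max(1,n-1)\ge n/2$ for $j\in T$, so
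$$cn/2\le\nu_cx_j^2\le n\qquad(j\in T).\tag{7}$$
In particular, the positive rates of the core are within a factor $3$ of each other.

Let $G$ be the sum of the utilities (1). A unilateral deviation changes $G$ by exactly the deviator's gain.

**Lemma 2.** *a) $G$ has a maximizer, and every maximizer is an equilibrium. If some maximizer is inactive, then every feasible $x$ is part of an equilibrium with $F=\emptyset$.*

*b) Two complete equilibria with the same positive coordinates coincide.*

*Proof.* a) As a rate decreases to $0$, the terms containing it have nonpositive limits. Thus $G$ is upper semicontinuous on a compact set, and has a maximizer. No agent can gain there. At an inactive maximizer, setting $u=0$ and changing $x$ leaves $G$ unchanged.

b) With $a=1/x$ and $a'=1/u$, the Hessian of $g(x)g(u)$ has negative diagonal and determinant $g(x)^2g(u)^2(aa')^3(4-2a-2a')>0$ for $x,u>1$. Also $g''<0$ on $(1,\infty)$. So $G$ is strictly concave in the positive coordinates where these exceed $1$. By (4), both equilibria satisfy the Lagrange conditions for its maximum under the budget constraints. ∎

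**Lemma 3.** *Let $K\ge4$, and let $a_1>\dots>a_{K-1}$ be a concave sequence with positive sum. Let $F,T\subseteq\{1,\dots,K\}$ be nonempty, and suppose that*
$$\sum_{i\in F\setminus\{j\}}a_{|i-j|}>0\Rightarrow j\in T,\qquad \sum_{j\in T\setminus\{i\}}a_{|i-j|}>0\Rightarrow i\in F.$$
*Then $F=T=\{1,\dots,K\}$.*

*Proof.* Let $D=\max\{d:a_d>0\}$. Concavity gives $D\ge\lfloor K/2\rfloor\ge2$. The block $Z=\{K-D,\dots,D+1\}$ is nonempty, and its members are within distance $D$ of everybody. So $|T|\ge2$ implies $Z\subseteq F$, and $|F|\ge2$ implies $Z\subseteq T$.

Suppose that $F=\{i\}$. Then $|T|\ge2$ because $D\ge2$. Hence $Z=\{i\}$, $K=2D+1$, and $T$ contains every $j\ne i$. The sum for agent $i-1$ is then at least $\sum_{d=1}^{D-1}a_d+\sum_{d=2}^{D+1}a_d\ge\sum_{d=1}^{D+1}a_d>0$, a contradiction. By symmetry $|F|,|T|\ge2$, so $Z\subseteq F\cap T$.

Now suppose that $\{j+1,\dots,K-j\}\subseteq F\cap T$, where $1\le j<K-D$. Put $L=K-1-D\le D$ and $k=K-j-D\in[1,L]$. In either sum for agent $j$, the nonpositive terms are among $a_{D+1},\dots,a_{D+k}$, and each occurs at most once. The terms $a_1,\dots,a_{D-L+k}$ all occur, because $K-2j\ge D-L+k$. By monotonicity the sum is at least
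$$\frac{D-L+k}{D}\sum_{d\le D}a_d+\frac kL\sum_{d>D}a_d\ \ge\ \frac kL\sum_da_d>0 .$$
So $j$, and symmetrically $K+1-j$, lies in $F\cap T$. Induction finishes the proof. ∎

*Proof of Proposition 1.* Let $M_c,M_p\to\infty$. Lemma 1 applies to every periphery agent, since $f_1>c$, and to the core in an active equilibrium. Such an agent gives some source at least $1/(K+1)$ of its budget. By (4), its price tends to $0$ and all its positive rates tend to $\infty$, uniformly over equilibria. By (6), it eventually uses every source whose value exceeds its cost by a fixed amount. Together with (4), this gives the claims about $v_{ij}$ and $\lambda_i$.

There are finitely many pairs $(F,T)$. So for large budgets, every active equilibrium satisfies the hypotheses of Lemma 3 with $a_d=f_d-c$, and is complete. Lemma 2b) gives uniqueness.

If $x_j=M_c/K$ for all $j$, Assumption 1 and (6) force everybody to follow the core. By Lemma 2a), the maximizers of $G$ are therefore active. ∎

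## B PROOF OF PROPOSITION 2

We first show that $E$ has at most one zero. Next we show that the core follows a positive fraction of the agents in every active equilibrium. Finally we pass to the limit.

### B.1 Uniqueness of the Width

We have $2r\sigma_r'(z)=f(|r+z|)-f(|r-z|)$, so $\sigma_r$ strictly decreases in $|z|$. The left side of (2) is therefore continuous in $(r,\nu)$. As $\nu$ grows it decreases from $\infty$ to $0$, strictly while it is positive. Hence $\nu$, $t_r$ and $E$ are well defined and continuous on the interval $R$.

We abbreviate $\tau=\tau_\gamma(\nu)$. On the support of $\xi_r$,
$$g(\xi_r)>h(x_0)=\gamma/\tau.\tag{8}$$
If $t_r=r$, then $\sigma_r(r)\ge\tau$, and (8) gives $E(r)>0$. This happens for all small $r$. Indeed, $t_r<r$ implies $\tau>f(2r)$. For small $r$ this bounds $\nu$ away from $0$, and hence bounds $\xi_r$, which contradicts (2).

**Lemma 4.** *If $E(r)=0$, then $E'(r)<0$. At $r=\frac12$ the derivative is taken from the left.*

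*Proof.* Drop the subscript $r$. We have $0<t<r$, $\sigma(t)=\tau$ and $\xi(t)=x_0$. Put $a=1/x_0$, $g_0=g(x_0)$, and
$$\varphi(z)=\frac{f(r+z)+f(r-z)}2,\qquad\theta(z)=1-\frac{\varphi(z)}{\sigma(z)},\qquad D=\frac{f(r-t)-f(r+t)}2>0 .$$
Concavity of $y\mapsto f(|y-z|)$ gives $0\le\theta\le1$. Also $\sigma'(t)=-D/r$, $\nu x_0=\tau g_0a$, $\gamma=\tau g_0(1-a)$, and
$$E/2=\int_0^t[\varphi\, g(\xi)-\gamma]\,dz .$$

*Step 1: a formula for the derivative.* The function $\sigma_r(z)$ is $C^1$ in $(r,z)$, $\sigma'(t)\neq0$, and the left side of (2) has negative $\nu$-derivative. So $\nu$ and $t$ are locally $C^1$ in $r$. Let a dot denote $r\,\partial/\partial r$, and put $\kappa=-\dot\nu/\nu$. Note that $\dot\sigma=-\theta\sigma$.

Differentiating $\sigma g'(\xi)=\nu$, then $\sigma(t)g(x_0)-\nu x_0=\gamma$, and then (2), we get
$$\dot\xi=\frac{\xi(\kappa-\theta)}{2-1/\xi},\qquad \dot t=\frac{r\tau}{D}\big(a\kappa-\theta(t)\big),\qquad\int_0^t\dot\xi\,dz+x_0\dot t=0.\tag{9}$$
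Since $f$ is Lipschitz near $[r-t,r+t]$, we may differentiate $E$ under the integral:
$$\dot E/2=\int_0^t\dot\varphi\,g(\xi)\,dz+\nu\int_0^t(1-\theta)\dot\xi\,dz+\tau g_0\big(a-\theta(t)\big)\dot t .$$
Here $\dot\varphi\le0$ and $\int_0^t\dot\varphi\,dz=-rD$, so the first term is at most $-rDg_0$. Subtracting $(1-\kappa)\nu$ times the last equation of (9) gives
$$\dot E/2\le-rDg_0+Q(\kappa),$$
where
$$Q(k)=\nu\int_0^t\frac{\xi\,(k-\theta)^2}{2-1/\xi}\,dz+\frac{r\tau^2g_0}{D}\big(ak-\theta(t)\big)^2 .$$
The last equation of (9) also says that $Q'(\kappa)=0$. So $\kappa$ minimizes the convex quadratic $Q$, and it suffices to find one $k$ with $Q(k)<rDg_0$.

*Step 2: estimates from concavity.* Let $\bar\varphi$ be the mean of $\varphi$ on $[0,t]$, which is the mean of $f$ on $[r-t,r+t]$. Put
$$\Delta=\tau-\bar\varphi,\qquad\eta=f(r-t)-\bar\varphi .$$
Since $\bar\varphi\ge\varphi(t)=f(r-t)-D$, we have $0<\eta\le D$.

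Let $-\ell$ be a supergradient of $f$ at $r-t$. Averaging the supporting line over $[r-t,r+t]$ gives $\ell t\le\eta$. Averaging it over $[0,r-t]$ shows that the mean $\bar f$ of $f$ on that interval is at most $f(r-t)+\eta(r-t)/(2t)$. Since $r\tau=(r-t)\bar f+t\bar\varphi$,
$$\Delta=\frac{r-t}r(\bar f-\bar\varphi)\le\frac{r^2-t^2}{2rt}\,\eta\le\frac{r\eta}{2t}.\tag{10}$$

Compare the nonnegative concave function $f$ with the line through $(r,f(r))$ and $(2r,0)$. This gives $\int_0^rf\le\frac32rf(r)\le3\int_r^{2r}f$. Hence $\sigma(0)\le\frac32\sigma(r)\le\frac32\tau$. As $xg'(x)$ decreases for $x>1$, it follows that on $[0,t]$
$$1\le\xi/x_0\le\sigma/\tau\le\tfrac32,\qquad g_0\le g(\xi)\le g_0e^{a/3}.$$
Now $E=0$ yields $\bar\varphi\le\tau(1-a)\le\bar\varphi e^{a/3}$. Using $(1-a)e^{-a/3}\ge1-\frac43a$, we obtain $a\tau\le\Delta\le\frac43a\tau$.

*Step 3: the choice of $k$.* Take $k=\Delta/(a\tau)\in[1,\frac43]$. We have $(k-\theta)^2\le k^2$ and $2-1/\xi>1$. By (10), the first term of $Q(k)$ is therefore strictly less than
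$$\tfrac32\nu x_0tk^2=\tfrac32tg_0\Delta k\le2tg_0\Delta\le rg_0\eta .$$
Moreover, $\tau(ak-\theta(t))=\varphi(t)-\bar\varphi=\eta-D$. So the second term equals $rg_0(D-\eta)^2/D\le rg_0(D-\eta)$. Hence $Q(k)<rDg_0$. ∎

*Proof of part a).* By Lemma 4 and continuity, $E$ has at most one zero. It is positive before that zero and negative after it. At a zero we have $t_r<r$.

If $\gamma\ge f(\frac12)$, then $r'=f^{-1}(\gamma)$ lies in $R$, and $E(r')<0$ because $\varphi\le f(r')$. So $E$ has a zero below $\frac12$. If $\gamma<f(\frac12)$, then $R=(0,\frac12]$. Thus $r$, $t$ and $\xi$ are always defined. ∎

### B.2 Active Equilibria Are Large

In this subsection we also allow $m=\infty$. Put $w=g(M)$, so that $wf(0)>c$.

Let $V_i$ be the best utility that $i$ can obtain without the core. Then $V_i\ge f_1g(M_p)-c$ is bounded away from $0$ for large $K$, so Lemma 1 applies to all periphery agents. Define the concave, equicontinuous functions
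$$H_K(y)=\frac1{|T|}\sum_{j\in T}\big[wf(|y-y_j|)g(x_j)-c\big].$$

**Lemma 5.** *Along equilibria with $|T|\to\infty$, the following hold uniformly in $i$. Followers have $g(u_i)\to w$ and $0\le U_i/|T|=H_K(y_i)+o(1)$. If $M<\infty$, they eventually have $u_i=M_p$. Non-followers have $H_K(y_i)\le o(1)$.*

*Proof.* A follower either has $u_i=M_p$ or uses another source. In the second case (4) gives $u_i^2\ge c(|T|-1)/\bar\nu$. The claims about followers follow.

For a non-follower with $M<\infty$, we have $S_ig(M_p)-c|T\setminus\{i\}|\le V_i=O(1)$. If $M=\infty$, apply (6) with $x$ fixed and $\nu_i\le\bar\nu$. Divide by $|T|$, let $K\to\infty$, and then let $x\to\infty$. ∎

Suppose that the core divides its budget equally among $\lfloor\varepsilon K\rfloor$ consecutive agents. For small fixed $\varepsilon$, $H_K$ is bounded below by a positive constant at these agents, so they would follow the core. By Lemma 2a), all maximizers of $G$ are active for large $K$. This proves existence.

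We need one elementary estimate. Let $[a,a']\subseteq[0,1]$ have length at least $\ell>0$, and let $z\in[a,a']$. Let $y\in[a,a']$ be at distance at least $\ell/3$ from both ends. Then, at $y$, the function $f(|\cdot-z|)$ exceeds its chord over $[a,a']$ by at least
$$\tfrac\ell3\big(f(0)-f(\ell/2)\big)\min(z-a,\,a'-z).\tag{11}$$
Indeed, the excess at $z$ is at least $(f(0)-f(\ell/2))\min(z-a,a'-z)$, and the excess is a nonnegative concave function.

**Lemma 6.** *Along active equilibria, $\liminf|T|/K>0$.*

*Proof.* Suppose that $|T|=o(K)$ along a subsequence. By (7), $x_j\to\infty$ uniformly on $T$, and $\nu_c/n\to0$. By (6), $A_j-cn_j\le o(n)$ uniformly for $j\notin T$. Put
$$P_K(z)=\frac1n\sum_{i\in F}\big[f(|z-y_i|)g(u_i)-c\big].$$
Then
$$nP_K(y_j)=A_j-cn_j+\mathbf 1_{j\in F}\big[f(0)g(u_j)-c\big],$$
and the last bracket lies in $[0,1]$ by (4).

Every $z$ is within $o(1)$ of an agent outside $T$. If $n\le\sqrt K$, this agent can also be chosen outside $F$. Hence $P_K\le o(1)$ uniformly. Also $P_K(y_j)\ge0$ for $j\in T$, and
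$$\sum_{i\in F}U_i=\sum_{j\in T}\big[A_jg(x_j)-cn_j\big]\le n\sum_{j\in T}P_K(y_j)=o(n|T|).\tag{12}$$
All $U_i$ are nonnegative. So for each $\varepsilon>0$, only $o(K)$ agents have $U_i\ge\varepsilon|T|$. After passing to a further subsequence, there are two cases.

*Case 1: $|T|$ is bounded.* By (12), some follower $i$ has $U_i\to0$. By (4) and (5), $U_i\ge c(1/u_i-1/M_p)$.

If $M<\infty$, then $M_p-u_i\to0$, so $i$ eventually uses no other source. Its total utility tends to $0$ and falls below $V_i$, a contradiction.

If $M=\infty$, then $u_i\to\infty$ and $\nu_i\to0$. Since $f(\frac12)>c$, (6) and (4) show that $i$ follows all agents within distance $\frac12$, at rates tending to $\infty$. Thus $M_p/K\to\infty$. Every periphery agent then has some rate of at least $M_p/(K+1)$, so all periphery prices tend to $0$ uniformly. By (6) and (4), all agents outside $T$ in a fixed small neighborhood of $\frac12$ follow the core, with $U_i$ bounded away from $0$. This contradicts (12).

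*Case 2: $|T|\to\infty$.* Lemma 5, equicontinuity and (12) give $H_K\le o(1)$ uniformly. Let $J$ be the convex hull of $\{y_j:j\in T\}$, and let $\ell$ be its length. Evaluating $H_K$ at the midpoint of $J$ gives $wf(\ell/2)\le c+o(1)$. So $\ell$ is bounded away from $0$. Moreover $M<\infty$, because $f(\frac12)>c$.

The function $P_K$ is nonnegative at the ends of $J$ and at most $o(1)$ at its midpoint. By (11), only $o(n)$ followers lie in the middle third of $J$. That third therefore contains an agent $k\notin F\cup T$.

Let $j\in T$ be an endpoint of $J$. The core does not gain by moving the rate $x_j$ to $k$. Since $f(0)g(M_p)g(x_j)>c$ for large $K$, this implies $P_K(y_k)\le P_K(y_j)$. This holds for both endpoints, so the concave function $P_K$ is constant on $J$.

Each summand of $P_K$ is then affine on $J$, so no follower lies in the interior of $J$. There are followers $i,i'$ with $J\subseteq[y_i,y_{i'}]$, since otherwise $P_K$ would be strictly monotone on $J$. Put
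$$W(y)=\sum_{j\in T}\big[f(|y-y_j|)g(x_j)g(M_p)-c\big].$$
Followers spend their whole budget on the core, and a summand with $y_j=y$ is positive. Hence $W(y_i)\ge V_i$ and $W(y_{i'})\ge V_{i'}$, while $W(y_k)\le V_k$.

Each of these three values $V$ is attained with fewer than $M_p$ direct links, all to nearest neighbors. As $f$ is Lipschitz near $0$, the three values differ by $O(1/K)$. On the other hand, the points $y_j$ are distinct grid points. So (11) shows that $W(y_k)$ exceeds $\min\{W(y_i),W(y_{i'})\}$ by at least a positive constant times $|T|^2/K$. This contradicts $|T|\to\infty$. ∎

### B.3 Passage to the Limit

*Proof of part b).* Now $m<\infty$. Let $z_K$ be the point of $[r,1-r]$ nearest to the mean position of the followers. It suffices to prove the claim along a further subsequence of any given subsequence.

By Lemma 6 and (7), the rates $x_j$ are bounded, and $\nu_c/n$ is bounded away from $0$ and $\infty$. Pass to a subsequence on which $\nu_c/(wn)\to\nu\in(0,\infty)$ and $H_K\to H$ uniformly. Summing (5) over $T$ gives $\sum_iU_i\ge\nu_c|T|/2$ for large $K$. By Lemma 5, $\max H>0$.

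As $H$ is concave, $I=\{H\ge0\}$ is an interval $[a,a']$ of positive length, and $H>0$ in its interior. By Lemma 5, eventually all agents in a given compact subset of $\{H>0\}$ follow the core, and none in a given compact subset of $\{H<0\}$ do. Therefore, uniformly in $j$,
$$\frac{A_j}{wn}=\sigma(y_j)+o(1),\qquad\sigma(z)=\frac1{|I|}\int_If(|y-z|)\,dy .$$

Put $\tau=\tau_\gamma(\nu)$. Then (5), and (6) with $x=x_0$, give
$$\sigma(y_j)\ge\tau-o(1)\quad(j\in T),\qquad\sigma(y_j)\le\tau+o(1)\quad(j\notin T).\tag{13}$$
By (4), $\sigma(y_j)g'(x_j)\to\nu$ uniformly on $T$. The function $\sigma$ strictly decreases with the distance from the midpoint of $I$, so $\{\sigma\ge\tau\}$ is an interval $[d,d']$. Away from $d$ and $d'$, the core's rates converge uniformly to $x(z)=X_\gamma(\sigma(z),\nu)$. Consequently
$$\int_d^{d'}x(z)\,dz=m,\qquad H(y)=\frac w{d'-d}\int_d^{d'}\big[f(|y-z|)g(x(z))-\gamma\big]dz .$$

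If $I=[0,1]$, these identities and $H(1)\ge0$ give $E(\frac12)\ge0$. Hence $r=\frac12$ and $x=\xi(\cdot-\frac12)$.

Otherwise, by reflection, we may assume that $a'<1$, so that $H(a')=0$. Suppose that $\sigma(a)=\sigma(a')\ge\tau$. Then $I\subseteq[d,d']$, and as in (8),
$$\int_d^{d'}\big[f(|a'-z|)g(x(z))-\gamma\big]dz>\frac\gamma\tau\left[\int_0^{a'-d}(f-\tau)+\int_0^{d'-a'}(f-\tau)\right].$$
The first integral is nonnegative because the mean of $f$ on $[0,a'-d]$ is at least $\sigma(d)\ge\tau$. The second is nonnegative because $f(d'-a')\ge\sigma(d')\ge\tau$. This contradicts $H(a')=0$.

So $[d,d']$ lies inside $I$ and is concentric with it. Thus $\nu$ solves (2) for the half-width $|I|/2$, and $H(a')=0$ says that $E(|I|/2)=0$. By part a), $|I|=2r$ and $x$ is a translate of $\xi$. In both cases $z_K$ tends to the midpoint of $I$, which proves the claim. ∎

*Proof of part c).* Consider the auxiliary game in which every periphery agent has the list of direct sources of agent $\lceil K/2\rceil$. For $M<\infty$, the proof of b) used the direct sources only through three facts: the price bound $\bar\nu$, positive upper and lower bounds on the $V_i$, and $V_i-V_k=O(1/K)$. These remain true. So b) holds for the maximizers of the auxiliary potential.

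Shift such a maximizer cyclically so that its center tends to a given $z\in(r,1-r)$. For large $K$ the set $F\cup T$ does not wrap around, so the potential is unchanged. The result is again an auxiliary equilibrium.

An agent with at least $M_p$ neighbors on each side has the same optimal values in both games, because it uses fewer than $M_p$ sources. It can therefore keep its rate $u_i$ in the original game. The remaining agents are near $0$ or $1$, where $H<0$, so they follow the core in neither game. The core's problem is unchanged. Hence the same $(x,u)$ is part of an equilibrium of the original game. ∎

## C PROOF OF PROPOSITION 3

In a complete equilibrium, $0\le U_1<(K-1)(s(0)g(M_p)-c)$. Hence $M_p>m_p$.

If a) or b) failed for arbitrarily large $K$, there would be counterexamples with $M_p\to M\in(m_p,\infty]$ and $M_c/K\to m\in[0,\infty]$. The function $m_c$ is continuous on $(m_p,\infty]$. So $m<m_c(M)$ in case a), and $m>m_c(M)$ in case b).

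Here $\gamma<s(0)$ and $\sigma_{1/2}(z)=s(z+\frac12)$. Thus $m_c(M)$ is the left side of (2) for $r=\frac12$, at the price with $\tau_\gamma(\nu)=s(0)$.

*Case $m=0$.* Completeness is impossible, because every positive rate of the core would exceed $1$.

*Case $0<m<m_c(M)$.* Here $t_{1/2}<\frac12$. So $t<\frac12$ whatever the value of $r$, and Proposition 2 excludes completeness.

*Case $m_c(M)<m<\infty$.* For the half-width $\frac12$ we have $\tau<s(0)$. So $t_{1/2}=\frac12$ and $E(\frac12)>0$, and therefore $r=\frac12$. In Appendix B.3 we then have $H>0$ and $\sigma>\tau$ on all of $[0,1]$. By Lemma 5 and (13), every active equilibrium is eventually complete.

*Case $m=\infty$.* Fix $\gamma'\in(\gamma,s(0))$ and put $a_d=f_d-\gamma'$. This sequence has positive sum for large $K$. By Lemmas 5 and 6 and by (7), we have $|T|\to\infty$ and $\nu_c/n\to0$, and uniformly $g(u_i)\to w$ on $F$ and $g(x_j)\to1$ on $T$.

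If $\sum_{i\in F\setminus\{j\}}a_{|i-j|}>0$, then $n_j\ge n/2$ and $A_j\ge(w\gamma'-o(1))n_j$. Since $w\gamma'>c$, (6) forces $j\in T$. If $\sum_{j\in T\setminus\{i\}}a_{|i-j|}>0$, then $H_K(y_i)\ge w\gamma'-c-o(1)$, so $i\in F$. Lemma 3 gives completeness.

Existence was shown in Appendix B.2, so a) and b) follow.

For c), suppose that an agent in a complete equilibrium uses a source other than the core. Then $M_p^2>u_i^2\ge c(K-1)/\bar\nu$ by (4), contrary to the hypothesis. So all active equilibria have the same positive coordinates, and Lemma 2b) applies. ∎

## D PROOF OF PROPOSITION 4

By Proposition 2 and Lemma 5, $S_i/K\to S>0$ and $g(u_i)\to1$. Thus (4) gives $\nu_iu_i^2=(1+o(1))KS$. Pass to a subsequence on which $\nu_i\to\nu\in[0,\infty]$.

If $\nu=0$, then by (6) and (4) agent $i$ follows all agents within distance $\frac12$, at rates tending to $\infty$. This contradicts $M_p=O(K)$. So $\nu>0$, all rates of $i$ other than $u_i$ are bounded, and $u_i=O(\sqrt K)$.

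If $\nu=\infty$, then $i$ eventually uses only the core. Then $M_p=u_i=o(\sqrt K)$, and all claims hold.

Let $\nu<\infty$. As in (13), followed agents have $p_{ij}\ge\tau_c(\nu)-o(1)$ and $p_{ij}g'(v_{ij})\to\nu$. The others have $p_{ij}\le\tau_c(\nu)+o(1)$. Dividing the budget equation by $K$ gives
$$\int_0^1X_c(f(|y-z|),\nu)\,dz=\beta .$$
If $\beta>0$, this determines $\nu=\nu_\beta(y)$, and the claims follow.

If $\beta=0$, it gives $\nu\ge\nu_0$, where $\tau_c(\nu_0)=f(0)$. Along a subsequence on which $i$ has a direct link, $\tau_c(\nu)\le f(0)$, so $\nu=\nu_0$. Then all positive $v_{ij}$ tend to $v_0$, and $M_p\ge u_i=(1+o(1))\sqrt{KS/\nu_0}$. Along a subsequence on which $i$ has no direct link, $M_p-O(1)=u_i\le(1+o(1))\sqrt{KS/\nu_0}$. In both cases the claims follow from $\sum_jv_{ij}=M_p-u_i-O(1)$. ∎

## E PROOF OF PROPOSITION 5

By (4), the positive rates of an agent are proportional to $\sqrt{A_kg(z_k)}$. They all tend to $\infty$, so Proposition 1 gives the two limits.

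By uniqueness, the equilibrium is symmetric under $i\mapsto K+1-i$. It therefore suffices to compare $i$ with $i+1$ for $i<K/2$.

These two agents share the $N=K-2$ interest probabilities $f_1,\dots,f_{i-1},f_1,\dots,f_{K-i-1}$. In addition, agent $i$ has $f_{K-i}$ and agent $i+1$ has $f_i$. Here $f_{K-i}<f(\frac12)\le f_i$, and so $f_i>c$. In particular $s_{i+1}>s_i$, which proves the claim about $x$.

Put $a_1=\sqrt{f_{K-i}}$, $a_2=\sqrt{f_i}$ and $\omega=(a_1+a_2)/2$. Let $\mu$ be the mean of the shared probabilities. By concavity, $\mu\ge(f_1+f_{K-i})/2$. Since $\omega\le(\sqrt{f_1}+a_1)/2$,
$$\mu-\omega^2\ge\frac{(\sqrt{f_1}-a_1)^2}4\ge\frac{(f_1-f_{K-i})^2}{16}>\frac{(f_1-f(\frac12))^2}{16}.$$
As $\sqrt\mu+\omega\le2$, condition (3) gives $b<N(\sqrt\mu-\omega)$.

Let $q$ be $b$ plus the sum of the square roots of those shared probabilities that exceed $c$. By Cauchy–Schwarz, $q<N(2\sqrt\mu-\omega)$. Hence $q\omega<N\mu$. Write $P=N\mu$. Using $a_1a_2\le\omega^2$, we obtain
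$$\begin{aligned}(q+a_2)^2(P+a_1^2)-(q+a_1)^2(P+a_2^2)&=2(a_2-a_1)\big[P(q+\omega)-q(q\omega+a_1a_2)\big]\\&\ge2(a_2-a_1)(q+\omega)(P-q\omega)>0 .\end{aligned}$$
It follows that
$$\frac{q_{i+1}+b}{\sqrt{s_{i+1}}}=\frac{q+a_2}{\sqrt{P+a_2^2}}>\frac{q+a_1}{\sqrt{P+a_1^2}}\ge\frac{q_i+b}{\sqrt{s_i}} .$$
So the limit of $u_{i+1}/M_p$ is strictly smaller than that of $u_i/M_p$, and $u_{i+1}<u_i$ for all large budgets. ∎
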